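\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Beh}{\mathscr{B}}
\newcommand{\Past}{\mathscr{P}}
\newcommand{\Rest}{\mathscr{R}}
\newcommand{\Hank}{\mathcal{H}}
\newcommand{\order}{\mathbf{n}}
\newcommand{\lag}{\mathbf{l}}
\DeclareMathOperator{\ColSpan}{ColSpan}

\begin{document}

\title{A Short Proof of the Fundamental Lemma for Linear Time-Periodic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

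\begin{abstract}
We revisit the fundamental lemma of Li, Simpson-Porco and Smith for discrete-time linear time-periodic (LTP) systems. One use of the pigeonhole principle and one induction show that noise-free data with a sufficiently exciting input span every trajectory segment, of a given length and phase, that the system can produce from rest. The proof needs no lifting, minimal realization or Cayley--Hamilton theorem, and it reproves Willems' lemma instead of invoking it. The LTP lemma follows, with an excitation order no larger than the original one, when controllability has the shifted meaning used in Willems' lemma. With the unshifted definition printed by Li et al., the lemma is valid exactly when every segment can be extended into the past, which holds for invertible state matrices but can fail otherwise. Under the corresponding assumptions we also recover the equivalence of periodic data-driven and model-based predictive control.
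\end{abstract}

\section{Introduction}

A predictive controller has to know which trajectories its plant can produce. \emph{Model-based} designs obtain them from state-space equations, while \emph{data-driven} designs assemble them from recorded experiments. For a controllable linear time-invariant (LTI) system, the second approach is justified by the \emph{Fundamental Lemma} of Willems et al.\ \cite{Willems2005}: if the input is persistently exciting of high enough order, the segments of one record span all trajectories of the same length. Data-driven simulation \cite{Markovsky2008} and Data-enabled Predictive Control (DeePC) \cite{Coulson2019} rest on this fact.

Li, Simpson-Porco and Smith \cite[Lem.~16]{Li2022} extended the lemma to \emph{linear time-periodic (LTP)} systems. They deduced that periodic versions of DeePC and Subspace Predictive Control (SPC) agree with Model Predictive Control (MPC) \cite[Prop.~18]{Li2022}. Their proof lifts the plant to an LTI system, transfers behavior, order and controllability through the lift, quotes \cite{Willems2005}, and then treats horizons that are not multiples of the period. Lifting is also the route taken in \cite{Dinkla2024}.

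The difficulty thus sits in the LTI lemma, which has several proofs. The original one works with polynomial annihilators. The elementary proof of van Waarde et al.\ \cite{vanWaarde2020} builds shifted copies of a left-kernel vector, and then uses a dimension count, the Cayley--Hamilton theorem, two back-substitutions and the Kalman rank test. Yu et al.\ \cite{Yu2021} adapt it to uncontrollable systems using the minimal polynomial, and left-kernel arguments remain in use \cite{Liu2026}. Berberich et al.\ \cite{Berberich2023} filter the data with the characteristic polynomial and check the rank of a structured matrix built from Markov parameters. A constructive single-input proof is given in \cite{Markovsky2023}. To reach the LTP statement from the state-space proofs, one must add the lifting steps and pass to a realization whose dimension is the order of the system.

\emph{Contributions:} We give a direct proof which uses none of these algebraic constructions and no lifting. As the data windows are lengthened one period at a time, the codimension of their span cannot decrease, and excitation bounds it. Unless it is zero to begin with, it therefore stalls at some length. At that length a window can slide along any solution without leaving the span, so the span contains everything reachable from rest (Theorem~\ref{THM:Main}). The LTP fundamental lemma (Corollary~\ref{COR:Fund}) and the control guarantee (Proposition~\ref{PROP:Ctrl}) follow in a few lines each. For horizon $K$, period $T$ and system order $\order$, the excitation order needed is $K+\order T$, in place of $(\lceil K/T\rceil+\order)T$ in \cite{Li2022}.

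One qualification is unavoidable. Two definitions of controllability, shifted and unshifted, are treated as equivalent for LTI systems in \cite{Li2022}, but they differ on a discrete half-line. With the shifted one, on which \cite{Willems2005} relies, we prove the lemma and the equivalence of the controllers with no added hypothesis. With the unshifted one, which is the one printed in \cite{Li2022}, both statements have a degenerate counterexample (Section~\ref{SEC:Example}). In that case we prove them for trajectories that extend into the past, and show that this condition is necessary. For existence and uniqueness of the optimal control we also assume feasibility and closed convex constraint sets.

\emph{Notation:} All intervals consist of integers, and $[M_1;\ldots;M_k]$ is a vertical stack. For a signal $z$ and an interval $I$, we write $z_I$ for the restriction of $z$ to $I$, stacked as a vector. The Moore--Penrose inverse of $M$ is $M^\dagger$.

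The Appendix contains the proofs, which rely only on basic linear algebra.

\section{Linear Time-Periodic Systems}

Throughout, we study the system
\begin{equation}\label{Eq:Sys}
\Sys:\quad x_{t+1}=A_tx_t+B_tu_t,\quad y_t=C_tx_t+D_tu_t,
\end{equation}
where $x_t\in\real^n$, $u_t\in\real^m$, $y_t\in\real^p$, and the four matrices are $T$-periodic in $t\in\integer$. A triple $(x,u,y)$ satisfying \eqref{Eq:Sys} on an interval $I$ is a \emph{solution}, and $w_I:=[u_I;y_I]$ is its \emph{trajectory}. A solution can be continued forward with any input, and it remains a solution when shifted by a multiple of $T$. Iterating \eqref{Eq:Sys} gives, for a fixed $K\geq1$,
\begin{subequations}
\begin{align}
x_{t+T}&=\Phi_t x_t+\mathscr{C}_t u_{[t,t+T)},\label{Eq:State}\\
y_{[t,t+K)}&=\mathscr{O}_t x_t+\mathscr{I}_t u_{[t,t+K)}.\label{Eq:Output}
\end{align}
\end{subequations}
All we need to know about these coefficient matrices is that they depend on $t$ only modulo $T$.

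\section{Behavioral Theory for Linear Time-Periodic Systems}

This section fixes the behavioral notions and states the main result.

\subsection{Behavior, Order and Lag}

\begin{definition}[Behavior]
The \emph{behavior} $\Beh_I$ is the space of trajectories of all solutions on $I$. A trajectory on $I$ \emph{has a past} if it is the restriction of the trajectory of a solution on $\integer$. Such trajectories form the space $\Past_I$. A solution on $\integer$ \emph{starts from rest} if $x_t=0$ and $u_t=0$ for all sufficiently negative $t$. The trajectories of these solutions, restricted to $I$, form the space $\Rest_I$.
\end{definition}

Thus $\Rest_I\subseteq\Past_I\subseteq\Beh_I$, and none of these spaces changes when $I$ is shifted by a multiple of $T$. A trajectory with zero initial state lies in $\Rest_I$, since its solution extends backward by zero.

\begin{definition}[Order and Lag]
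Let $\mathcal{N}_t$ be the space of states $x_t$ whose zero-input response has $y=0$ on $[t,\infty)$. The \emph{order} is $\order(\Sys,t):=n-\dim\mathcal{N}_t$. The \emph{lag} $\lag(\Sys,t)$ is the least $s\geq1$ such that every zero-input response with $y_{[t,t+s)}=0$ has $x_t\in\mathcal{N}_t$.
\end{definition}

The kernels of the extended observability matrices at time $t$ decrease to $\mathcal{N}_t$. Hence the lag is finite, and both numbers agree with \cite[Def.~7]{Li2022}. Subtracting the zero-input response of a state in $\mathcal{N}_t$ does not change a trajectory, which gives the following fact.
\begin{quote}
$(\ast)$ A trajectory that begins at time $t$ and vanishes for its first $\lag(\Sys,t)$ steps is also produced by the initial state $x_t=0$.
\end{quote}

\subsection{Controllability}

\begin{definition}[Controllability]\label{DEF:Ctrb}
The system $\Sys$ is \emph{controllable} if, for all $t_0\leq t_1$ and $w^{\rm I},w^{\rm II}\in\Beh_{[t_0,\infty)}$, there are $t_2\geq t_1$ and $w^\diamond\in\Beh_{[t_0,\infty)}$ with
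\[
w^\diamond_{[t_0,t_1)}=w^{\rm I}_{[t_0,t_1)},\qquad
w^\diamond_{[t_2,\infty)}=w^{\rm II}_{[t_2,\infty)}.
\]
It is \emph{shift-controllable} if the same holds with $t_2-t_0$ a multiple of $T$ and with the second equality replaced by $w^\diamond_{[t_2,\infty)}=w^{\rm II}_{[t_0,\infty)}$.
\end{definition}

The first notion is \cite[Def.~6]{Li2022}. The second is the periodic form of the notion used in \cite{Willems2005,Coulson2019}. They enter our proofs only through the next lemma.

\begin{lemma}\label{LEM:Ctrb}
Let $I$ be a finite interval.
\begin{enumerate}
\item If $\Sys$ is shift-controllable, then $\Rest_I=\Beh_I$.
\item If $\Sys$ is controllable, then $\Rest_I=\Past_I$.
\end{enumerate}
\end{lemma}

\subsection{The Fundamental Lemma for LTP Systems}

\begin{definition}[Periodic Persistent Excitation \cite{Li2022}]
For a signal $z$ on $[t_1,t_2]$, let $\Hank^T_k(z)$ have the columns $z_{[t_1+jT,\,t_1+jT+k)}$, where $j$ runs over the integers for which this interval lies in $[t_1,t_2]$. The signal is \emph{$T$-periodically persistently exciting ($T$-p.p.e.) of order $k$} if $\Hank^T_k(z)$ has full row rank.
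\end{definition}

Excitation of a given order implies excitation of each lower order. For a trajectory we set $\Hank^T_k(w):=[\Hank^T_k(u);\Hank^T_k(y)]$. Our main result does not assume controllability.

\begin{theorem}\label{THM:Main}
Let $w^{\rm d}$ be a trajectory of the $T$-periodic system \eqref{Eq:Sys} on $[t_1,t_2]$, let $K\geq1$, and put $I:=[t_1,t_1+K)$. If $u^{\rm d}$ is $T$-p.p.e.\ of order $K+\order(\Sys,t_1)T$, then
\begin{equation}\label{Eq:Main}
\Rest_I\subseteq\ColSpan\Hank^T_K(w^{\rm d})\subseteq\Beh_I.
\end{equation}
\end{theorem}

\begin{corollary}[Fundamental Lemma for LTP Systems]\label{COR:Fund}
Under the assumptions of Theorem~\ref{THM:Main}, we have
\begin{equation}\label{Eq:Fund}
\ColSpan\Hank^T_K(w^{\rm d})=\Beh_I
\end{equation}
in each of the following cases:
\begin{enumerate}
\item $\Sys$ is shift-controllable;
\item $\Sys$ is controllable and $\Past_I=\Beh_I$.
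\end{enumerate}
Conversely, if $\Past_I\neq\Beh_I$, then \eqref{Eq:Fund} fails for all data with zero initial state, whatever the input.
\end{corollary}

Since $K\leq\lceil K/T\rceil T$, the excitation assumed in \cite[Lem.~16]{Li2022} implies ours. By the converse, case (ii) covers every system and interval for which that lemma is true as printed. Case (i) with $T=1$ is Willems' lemma. The condition $\Past_I=\Beh_I$ is automatic if every $[A_t\;\,B_t]$ has rank $n$, because \eqref{Eq:Sys} can then be solved backward in time. This includes exactly sampled continuous-time systems, whose $A_t$ are invertible.

\begin{remark}[Origin of the Ingredients]
For $T=1$, inclusions like \eqref{Eq:Main} are known \cite{Mishra2021,Yu2021}, with the state dimension or the degree of the minimal polynomial in the excitation order. Our upper bound on the codimension is the dimension count of \cite{vanWaarde2020}, which has a counterpart in \cite{Willems2005}. Hankel ranks at varying depths are studied in \cite{Camlibel2024}. The closest relative of our sliding step is the proof of \cite[Thm.~2]{vanWaarde2021} on online experiment design, itself inspired by \cite{Hautus1977}. There, an identity like \eqref{Eq:Stall} below leads, through an induction on left kernels, to an invariant subspace containing the reachable states. What we add is to force that identity by pigeonhole over the window length, and to apply it directly to solutions.
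\end{remark}

\section{Data-Driven Predictive Control for Linear Time-Periodic Systems}

We now apply Theorem~\ref{THM:Main} to the controllers of \cite{Li2022}.

\subsection{Horizons and Offline Data}

Fix an initial horizon $L\geq1$ and a prediction horizon $N\geq1$, and put $K:=L+N+T-1$. Let $w^{\rm d}$ be a trajectory recorded on $[t_{\rm d1},t_{\rm d2}]$. At time $t$, the \emph{proper index} is
\[
\theta:=1+\big((t-t_{\rm d1}-L)\bmod T\big).
\]
As in \cite[Prop.~18]{Li2022}, the controller is assumed to use this index. Let $U_{\rm p}$ consist of block rows $\theta,\ldots,\theta+L-1$ of $\Hank^T_K(u^{\rm d})$, and let $U_{\rm f}$ consist of the next $N$ block rows. Define $Y_{\rm p},Y_{\rm f}$ from $\Hank^T_K(y^{\rm d})$ in the same way, and set $H:=[U_{\rm p};U_{\rm f};Y_{\rm p}]$.

\subsection{Online Control and Performance Guarantee}

Suppose the plant has just produced $w_{[t-L,t)}$ and is now in state $x_t$. For a candidate pair $(u^*,y^*)$ on $[t,t+N)$, write
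\[
b:=[u_{[t-L,t)};\,u^*;\,y_{[t-L,t)}].
\]
Given a reference $r$ and weights $Q\succeq0$, $R\succ0$, each controller minimizes
\[
\textstyle\sum_{i=t}^{t+N-1}\|y^*_i-r_i\|_Q^2+\|u^*_i\|_R^2
\]
subject to $u^*_i\in\mathcal{U}$, $y^*_i\in\mathcal{Y}$ and its own prediction rule:
\begin{itemize}
\item P-DeePC: $Hg=b$ and $y^*=Y_{\rm f}\,g$ for some $g$;
\item P-SPC: $y^*=Y_{\rm f}H^\dagger b$;
\item MPC: $y^*$ is the output of \eqref{Eq:Sys} from $x_t$ under $u^*$.
\end{itemize}

\begin{proposition}\label{PROP:Ctrl}
In this setting, assume that
\begin{enumerate}
\item $L\geq\lag(\Sys,t-L)$;
\item $\Sys$ is shift-controllable, or $\Sys$ is controllable and $w_{[t-L,t)}$ has a past;
\item $u^{\rm d}$ is $T$-p.p.e.\ of order $K+\order(\Sys,t_{\rm d1})T$.
\end{enumerate}
Then P-DeePC, P-SPC and MPC have the same feasible pairs $(u^*,y^*)$, and hence the same optimal pairs. If the problems are feasible and $\mathcal{U},\mathcal{Y}$ are closed and convex, there is exactly one optimal pair.
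\end{proposition}

The LTI case goes back to \cite{Coulson2019,Fiedler2021}. Our proof uses the familiar fact that a long enough initial trajectory determines the response \cite{Markovsky2008}.

\section{An Example}\label{SEC:Example}

To see why a past is needed under the unshifted definition, take the scalar system
\[
x_{t+1}=0,\qquad y_t=x_t+d_tu_t,
\]
where $d$ is any $T$-periodic sequence. Its order and lag equal $1$. It is controllable: in Definition~\ref{DEF:Ctrb}, start from the initial state of $w^{\rm I}$, switch from $u^{\rm I}$ to $u^{\rm II}$ at time $t_1$, and take $t_2=t_1+1$.

Data with zero initial state satisfy $y^{\rm d}_t=d_tu^{\rm d}_t$, however exciting the input is. Their span therefore misses the trajectory $u=0$, $y=[1;0;\ldots;0]$, which lies in the behavior but has no past. So \cite[Lem.~16]{Li2022} fails when read literally with \cite[Def.~6]{Li2022}.

The same trajectory, taken as $w_{[t-L,t)}$, contradicts the literal reading of \cite[Prop.~18]{Li2022}. Indeed, for any LTP system, data with zero initial state put the columns of $[U_{\rm p};Y_{\rm p}]$ in $\Past_{[t-L,t)}$. Whenever $w_{[t-L,t)}$ has no past, P-DeePC is then infeasible, although MPC with $\mathcal{U}=\real^m$ and $\mathcal{Y}=\real^p$ is feasible.

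\section{Conclusion and Future Work}

A codimension count and a sliding window show that sufficiently exciting data from an LTP system span all segments reachable from rest. This yields the fundamental lemma and the equivalence of P-DeePC, P-SPC and MPC for shift-controllable systems, and for controllable systems when the trajectories concerned have a past.

The argument applies to exact data. It does not give the singular-value bounds of \cite{Berberich2023} or the minimal-polynomial refinement of \cite{Yu2021}, and it would be interesting to obtain periodic versions of these by similar means.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{LEM:Ctrb}]
In either part of Definition~\ref{DEF:Ctrb}, choose $w^{\rm I}=0$ and $t_1=t_0+\lag(\Sys,t_0)$. Then $w^\diamond\in\Rest_{[t_0,\infty)}$ by $(\ast)$.

(i) Shifting $w^\diamond$ back by $t_2-t_0$, a multiple of $T$, shows that $w^{\rm II}\in\Rest_{[t_0,\infty)}$. Both $t_0$ and $w^{\rm II}$ are arbitrary.

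(ii) Take $t_0=0$, let $w^{\rm II}$ run through the zero-input responses of a basis of $\real^n$, and let $\tau\geq0$ bound the resulting times $t_2$. Each of these responses, restricted to $[\tau,\infty)$, lies in $\Rest_{[\tau,\infty)}$. Every trajectory on $[0,\infty)$ is a linear combination of them plus a trajectory with zero initial state. Hence $\Past_{[\tau,\infty)}=\Rest_{[\tau,\infty)}$. Now shift $I$ into $[\tau,\infty)$ by a multiple of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Main}]
Relabel time so that $t_1=0$, and put $\order:=\order(\Sys,0)$. The \emph{windows} of length $k$ of a solution are the vectors
\[
z_j^k:=[x_{jT};\,u_{[jT,\,jT+k)}]\in\real^{n+mk},
\]
one for each $j$ such that $[jT,jT+k)$ lies in its interval. Fix a solution that produces $w^{\rm d}$. By a \emph{record} we mean this solution, or any solution on $[0,\infty)$ with $u=0$ and $y=0$. Let $Z_k$ be the span of the windows of length $k$ of all records, and let $c_k$ be its codimension in $\real^{n+mk}$.

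By \eqref{Eq:Output}, a single linear map sends $z_j^K$ to $w_{[jT,\,jT+K)}$, for all solutions and all $j$. Its range is $\Beh_I$. It maps $Z_K$ onto $\ColSpan\Hank^T_K(w^{\rm d})$, because the added records have zero trajectory. So the second inclusion in \eqref{Eq:Main} holds, and for the first it suffices to show that $z_0^K\in Z_K$ for every solution that starts from rest. This is trivial if $c_K=0$, so assume $c_K\geq1$.

\textbf{Counting.} Deleting the last $T$ inputs of $z_j^{k+T}$ leaves $z_j^k$. Therefore
\begin{equation}\label{Eq:Nest}
Z_{k+T}\subseteq Z_k\times\real^{mT},
\end{equation}
and $c_k\leq c_{k+T}$. For $k=K+\order T$, the projection of $Z_k$ to the input coordinates $\real^{mk}$ is onto, by excitation. Its kernel contains $\mathcal{N}_0\times\{0\}$, which consists of the first windows of the added records. So $\dim Z_k\geq mk+n-\order$ for this $k$, and
\[
1\leq c_K\leq c_{K+T}\leq\cdots\leq c_{K+\order T}\leq\order.
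\]
Two consecutive ones among these $\order+1$ integers are equal. Thus, for some $k\geq K$, the two sides of \eqref{Eq:Nest} have the same dimension:
\begin{equation}\label{Eq:Stall}
Z_{k+T}=Z_k\times\real^{mT}.
\end{equation}

\textbf{Sliding.} By \eqref{Eq:State}, a single linear map sends $z_j^{k+T}$ to $z_{j+1}^k$, for all solutions and all $j$. Applying it to the records shows that it maps $Z_{k+T}$ into $Z_k$. With \eqref{Eq:Stall}, we obtain for every solution on $\integer$
\[
z_j^k\in Z_k\ \Longrightarrow\ z_j^{k+T}\in Z_{k+T}\ \Longrightarrow\ z_{j+1}^k\in Z_k.
\]
If the solution starts from rest, then $z_j^k=0\in Z_k$ for some $j<0$. By induction $z_0^k\in Z_k$, and deleting the last $k-K$ inputs gives $z_0^K\in Z_K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{COR:Fund}]
In both cases Lemma~\ref{LEM:Ctrb} gives $\Rest_I=\Beh_I$, so \eqref{Eq:Main} becomes \eqref{Eq:Fund}. For the converse, if the data have zero initial state, then by periodicity every column of $\Hank^T_K(w^{\rm d})$ lies in $\Rest_I\subseteq\Past_I$.
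\end{proof}

\begin{proof}[Proof of Proposition~\ref{PROP:Ctrl}]
Let $J:=[t-L,t+N)$. The selected block rows correspond to the $L+N$ steps beginning at $t_{\rm d1}+\theta-1$. These steps lie in $[t_{\rm d1},t_{\rm d1}+K)$ and form a shift of $J$ by a multiple of $T$. Restricting \eqref{Eq:Main} to them gives
\begin{equation}\label{Eq:Crop}
\Rest_J\subseteq\ColSpan[H;Y_{\rm f}]\subseteq\Beh_J.
\end{equation}

Fix $u^*$, and let $y^\circ$ be the output from $x_t$ under $u^*$, so that $[b;y^\circ]\in\Beh_J$. By (ii) and Lemma~\ref{LEM:Ctrb}, $w_{[t-L,t)}$ is produced by some solution that starts from rest. Continuing that solution from time $t$ with $u^*$ gives an element of $\Rest_J$ of the form $[b;y']$. By \eqref{Eq:Crop}, the equation $Hg=b$ is therefore solvable, and so $H^\dagger b$ is one of its solutions.

For any solution $g$, \eqref{Eq:Crop} gives $[b;Y_{\rm f}\,g]\in\Beh_J$, and hence $[0;Y_{\rm f}\,g-y^\circ]\in\Beh_J$. This trajectory has zero input and vanishes for its first $L$ steps, so it is zero by (i) and $(\ast)$. Each of the three prediction rules thus says exactly that $y^*=y^\circ$, and the feasible sets coincide.

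Finally, $y^\circ$ is affine in $u^*$ and $R\succ0$, so the cost is a strictly convex, coercive quadratic function of $u^*$. Under the last hypotheses the feasible inputs form a nonempty closed convex set, on which such a function has exactly one minimizer.
\end{proof}

\end{document}
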